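\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cc}{\mathfrak c}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\title{Worst-Case Forgetting Times for Filters of Unimodal Maps
with Bounded Heteroscedastic Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval map is perturbed by a bounded heteroscedastic noise of size $\delta$ and observed through another one of size $\eps$. We ask how many observations the optimal filter needs to forget its prior, uniformly over all priors compatible with the data. Lillo, Marmi, Tanzi and Vaienti obtained uniform forgetting when the first noise locally dominates the second. We give a lower bound on the forgetting time for every continuous map. For Collet--Eckmann logistic maps and small fixed $\eps$, the bound is a power of $1/\delta$. For smooth unimodal maps of Misiurewicz type and $\delta^{1-\gamma}\le\eps\le\delta^\gamma$, we prove that the forgetting time has exact order $R/\log R$, where $R=\eps/\delta$. The noise densities are bounded above and below on their supports, and for the upper bound the observational density is also Lipschitz.
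\end{abstract}

\section{Introduction}

A filter estimates a latent state from noisy measurements, starting from a prior which is in general wrong. It is therefore important to know whether the prior is forgotten, and after how many measurements. For unimodal maps with bounded heteroscedastic dynamical and observational noises, the first question was treated by Lillo, Marmi, Tanzi and Vaienti \cite{LMTV}. They show that the filtering cocycle contracts the Hilbert metric on the whole cone of nonnegative densities, so that for a given record of observations all priors are forgotten simultaneously. Their Main Assumption requires that, with positive probability, a single step of the chain can join every state allowed by one observation to every state allowed by the next. Their explicit global condition for this is an upper bound on the ratio
\[
R=\eps/\delta
\]
of the size of the observational noise to that of the dynamical noise.

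We determine how much of this uniform forgetting survives when $R$ is large. Let $\cD_n$ be the largest total variation error of the filter after $n$ steps, over all priors which the data have not refuted. For smooth maps of Misiurewicz type, with the noises described below, a Lipschitz observational density and $\delta^{1-\gamma}\le\eps\le\delta^\gamma$, we prove for small $\delta$ that
\begin{equation}\label{main}
1-C\,\frac{n\log R}{R}\ \le\ \EE\,\cD_n\ \le\ C\Big(\frac{n\log R}{R}\Big)^{-1/3},\qquad n\ge1 .
\end{equation}
Moreover, for $n\ll R/\log R$ the image of the cone has infinite Hilbert diameter with high probability. A chaotic map needs only about $\log R$ steps to stretch the scale $\delta$ to the scale $\eps$, so one might hope to replace the single step of the Main Assumption by a block of that length. By \eqref{main}, the blocks have to be exponentially longer.

The obstruction is not special to unimodal maps. The worst prior cannot recover until the edge of an observation window falls in the small set of states which can shadow the whole future of the signal. The more precisely the future locates the present, the longer one waits for this event. Theorem \ref{general} expresses this as an inequality valid for all continuous maps.\\

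The use of the Hilbert metric in filtering was developed by Atar and Zeitouni \cite{AZ}. Budhiraja and Ocone \cite{BO} treated bounded observational noise for signals with positive transition densities, and Douc, Moulines and Ritov \cite{DMR} gave an approach by coupling. Van Handel \cite{vH} proved stability under informative additive observations, without a rate. For expanding and hyperbolic signals, exponential stability for regular priors is due to Br\"ocker and Del Magno \cite{BDM} and to Olja\v{c}a, Kuna and Br\"ocker \cite{OKB}. On the negative side, Kaijser \cite{K} found an ergodic finite chain whose filter never forgets. Paulin, Jasra, Crisan and Beskos \cite{PJCB} bounded from below the diameter of the support of the filter for certain deterministic chaotic systems with bounded noise, which concerns accuracy rather than dependence on the prior. We know of no earlier lower bound on the forgetting time in the model of \cite{LMTV}.

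We stress that the supremum over priors is taken after the observations are given, as in \cite[Definition 2.1]{LMTV} and in any estimate of a projective diameter. Our bad priors depend on the data. We do not claim that a fixed regular prior is forgotten slowly.\\

{\bf Plan of the paper.} The remainder of the introduction sets up the model. Section \ref{sec:edge} proves the general lower bound and applies it to maps whose intervals of monotonicity shrink exponentially. Section \ref{sec:NR} evaluates the bound when the critical point is not recurrent, and Section \ref{sec:sharp} proves the matching upper bound. The Appendix checks the assumptions in the logistic family.

\subsection{The two heteroscedastic noises}

Let $I$ be a compact interval and $T:I\to\operatorname{int}I$ a continuous map. We consider
\[
X_{n+1}=T(X_n)+\delta\,\sigma(X_n)\eta_n,\qquad Z_n=X_n+\eps\, s(X_n)\xi_n ,
\]
where $X_0$, the $\eta_n$ and the $\xi_n$ are independent. Unless otherwise stated, $X_0$ has a stationary law. The following hypothesis is in force throughout. Up to normalization it is that of \cite[Section 2]{LMTV}, without the Main Assumption.\\

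{\bf Assumption N.} The function $\sigma>0$ is continuous and $s>0$ is Lipschitz. The $\eta_n$ have density $\varphi$ and the $\xi_n$ have density $\psi$. Both densities vanish outside $(-1,1)$ and lie between two positive constants on $(-1,1)$.\\

We write $|A|$ for Lebesgue measure and put
\[
F(x)=[T(x)-\delta\sigma(x),T(x)+\delta\sigma(x)],\quad
J_z=\{x\in I:|z-x|\le\eps s(x)\},\quad \beps=2\eps\max s .
\]
Thus $J_z$ has diameter at most $\beps$. We always suppose that $\beps<|I|$, and that $\delta$ is small enough for all the $F(x)$ to lie in a fixed compact interval $I_0\subset\operatorname{int}I$. A \emph{chain} is a finite or infinite sequence with $x_{k+1}\in F(x_k)$. The transition density and the likelihood are
\[
p(x,y)=\frac1{\delta\sigma(x)}\varphi\Big(\frac{y-T(x)}{\delta\sigma(x)}\Big),\qquad
g(z,x)=\frac1{\eps s(x)}\psi\Big(\frac{z-x}{\eps s(x)}\Big).
\]
Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, never depend on $\delta,\eps,n$.

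\subsection{The filter and its worst prior}

Fix $n$ and $Z=(Z_0,\dots,Z_n)$. Define backwards
\[
\beta_n=1,\qquad m_k(dy)=g(Z_{k+1},y)\beta_{k+1}(y)\,dy,\qquad \beta_k(x)=\int p(x,y)\,m_k(dy).
\]
A prior $\nu$ is \emph{compatible} if it is an absolutely continuous probability on $J_{Z_0}$ with $\nu(\beta_0)>0$. This says exactly that the Bayes recursion started at $\nu$ is defined up to time $n$. Its result $\Pi_n^\nu$ is the law at time $n$ of the Markov chain with initial law $\beta_0\nu/\nu(\beta_0)$ and kernels
\begin{equation}\label{Q}
Q_k(x,dy)=p(x,y)\,m_k(dy)/\beta_k(x).
\end{equation}
When $\nu$ is the law of $X_0$ given $Z_0$, this Markov chain is the signal conditioned on $Z$, and $\Pi_n^\nu$ is the true filter $\Pi_n=\PP(X_n\in\cdot\mid Z)$.

\begin{definition}
With $\nu,\nu'$ ranging over compatible priors, set
\[
\cD_n=\sup_\nu\sup_A|\Pi_n^\nu(A)-\Pi_n(A)|\in[0,1],\qquad
\Delta_n=\sup_{\nu,\nu'}\Theta(\Pi_n^\nu,\Pi_n^{\nu'}),
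\]
where $\Theta$ is the Hilbert metric on the cone of nonnegative densities. The \emph{forgetting time} is the least $n$ with $\EE\,\cD_n\le1/2$.
\end{definition}

The only property of $\Theta$ that we need is that two measures at finite distance have the same null sets.

\section{The edges of the observational noise: a lower bound}\label{sec:edge}

\subsection{Construction of a bad prior}

Call $x$ an \emph{edge at time $k$} if $|Z_k-x|=\eps s(x)$. Let $S_n$ be the set of endpoints of the chains $x_0,\dots,x_n$ such that $x_k\in J_{Z_k}$ for every $k$, and $x_k$ is an edge at time $k$ for some $k$. This set is compact and depends only on $Z$.

\begin{lemma}\label{bad}
Almost surely, for every open set $O\supset S_n$ there is a compatible prior $\nu$ with $\Pi_n^\nu(O)=1$.
\end{lemma}
\begin{proof}
Let $W_k=\{x\in I:g(Z_k,x)\beta_k(x)>0\}$. By backward induction these sets are open in $I$, with $W_n=\{x:|Z_n-x|<\eps s(x)\}$ and
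\begin{equation}\label{W}
W_k=\{x:\ |Z_k-x|<\eps s(x),\ F(x)\cap W_{k+1}\ne\emptyset\},\qquad k<n.
\end{equation}
The set $W_0$ contains $X_0$ almost surely and is not all of $I$. As $I$ is connected, there is a point $x_0\in\overline{W_0}\setminus W_0$.

Consider any chain from $x_0$ with $x_k\in\overline{W_k}\subset J_{Z_k}$ for all $k\le n$, and let $k$ be the last index with $x_k\notin W_k$. Either $k=n$, or $x_{k+1}\in F(x_k)\cap W_{k+1}$. In both cases it is the inequality $|Z_k-x_k|<\eps s(x_k)$ which fails, so $x_k$ is an edge. Hence every such chain ends in $S_n$.

Let $\nu_i$ be uniform on intervals contained in $W_0$ and converging to $x_0$. These priors are compatible. If $\Pi_n^{\nu_i}(O)<1$, some chain starts in the support of $\nu_i$, passes through $W_1,\dots,W_n$, and ends outside $O$. If this happened for every $i$, a limit of these chains would contradict the previous paragraph.
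\end{proof}

\subsection{The general inequality}

The states which can shadow the future of the signal form the compact set
\[
V_k=\{x_k:\ (x_j)_{j\ge k}\text{ is a chain with }|x_j-X_j|\le\beps\text{ for all }j\ge k\}.
\]
By stationarity $v=\EE|V_k|$ does not depend on $k$. To treat both of our quantities at once we write
\[
\mathcal F_n=\max\{1-\EE\,\cD_n,\ \PP(\Delta_n<\infty)\}.
\]

\begin{theorem}\label{general}
For every continuous $T$, under {\bf Assumption N},
\[
\mathcal F_n\le\frac{2(1+\eps\Lip s)\|\psi\|_\infty}{\min s}\;(n+1)\,\frac v\eps .
\]
\end{theorem}
\begin{proof}
Letting $O$ decrease to $S_n$ in Lemma \ref{bad}, we get $\cD_n\ge1-\Pi_n(S_n)$. We also get $\Delta_n=\infty$ unless $\Pi_n(S_n)=1$. Since $S_n$ is determined by $Z$,
\[
\mathcal F_n\le\EE\,\Pi_n(S_n)=\PP(X_n\in S_n).
\]
Suppose $X_n\in S_n$. Take a chain as in the definition of $S_n$ which ends at $X_n$, and continue it by $X_{n+1},X_{n+2},\dots$. It stays within $\beps$ of the signal. So for some $k\le n$ the set $V_k$ contains an edge at time $k$, that is,
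\[
Z_k\in(\mathrm{id}+\eps s)(V_k)\cup(\mathrm{id}-\eps s)(V_k).
\]
The set on the right depends only on the signal and has measure at most $2(1+\eps\Lip s)|V_k|$. Given the signal, $Z_k$ has density at most $\|\psi\|_\infty/(\eps\min s)$. It remains to sum over $k$.
\end{proof}

\subsection{Application: maps with shrinking intervals of monotonicity}

From now on $T$ is unimodal with its maximum at $\cc\in\operatorname{int}I$, and $B(r)=(\cc-r,\cc+r)$. The next assumption holds for all Collet--Eckmann logistic maps, see the Appendix.\\

{\bf Assumption ES.} The map $T$ is Lipschitz, $\cc$ is not periodic, and for some $\lambda>1$ every interval of monotonicity of $T^m$ has length at most $C\lambda^{-m}$.

\begin{corollary}\label{CE}
Under {\bf Assumptions N, ES}, there are $\alpha,\eps_0>0$ such that for $\delta,\eps\le\eps_0$
\[
\mathcal F_n\le C(n+1)\,\delta^\alpha/\eps .
\]
\end{corollary}
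\begin{proof}
Let $L\ge2$ be a Lipschitz constant of $T$. Choose an integer $q$ with $2^{1/q}\le\sqrt\lambda$, and then $r$ such that $T^jB(r)\cap B(r)=\emptyset$ for $1\le j<q$. Suppose $\beps\le r/4$, and let $m$ be the largest integer with $\delta L^m\max\sigma\le r/4$.

Up to time $m$, every chain stays within $r/4$ of the orbit of its initial point. Hence $|T^jx-T^jX_0|<r$ for $x\in V_0$ and $j\le m$. The points $T^jx$ and $T^jX_0$ therefore lie on the same side of $\cc$ unless $T^jX_0\in B(r)$, which happens for at most $1+m/q$ times $j<m$. So $V_0$ is covered by $2^{1+m/q}$ intervals of monotonicity of $T^m$, and $|V_0|\le C\lambda^{-m/2}\le C\delta^\alpha$. Apply Theorem \ref{general}.
\end{proof}

\section{Maps with a non-recurrent critical point}\label{sec:NR}

To find the exact order of the forgetting time we work with maps of Misiurewicz type.\\

{\bf Assumption NR.} The functions $T$ and $\sigma$ are $C^2$, $T'$ vanishes only at $\cc$, and $T''(\cc)<0$. There are $r_0,c_0>0$ such that:
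\begin{enumerate}
\item $T^k\cc\notin B(3r_0)$ for all $k\ge1$;
\item $|(T^n)'(x)|\ge c_0$ whenever $T^nx\in B(r_0)$;
\item for each $r>0$ there are $c_r>0$ and $\lambda_r>1$ with $|(T^n)'(x)|\ge c_r\lambda_r^n$ whenever $x,\dots,T^{n-1}x\notin B(r)$;
\item the preimages of $\cc$ are dense in $I$.
\end{enumerate}

In this section and the next we assume NR, and $\delta\le\eps$ are small. Put
\[
d(x)=|x-\cc|+\sqrt\delta,\qquad H=B(\sqrt\delta).
\]
A chain is an orbit of maps $f_k=T+\delta\eta_k\sigma$ with $|\eta_k|\le1$, and we write $f_{j,k}=f_{k-1}\circ\dots\circ f_j$. Two infinite chains are \emph{close} if they are within $2\beps$ of each other at all times.

\subsection{Expansion along chains}

The techniques of this subsection are standard. They are the binding argument of Jakobson and of Benedicks and Carleson, and the telescoping estimate of distortion. See \cite{BV} and \cite[Section 2]{Shen} for random versions and for their history. We give proofs because we also need to compare chains driven by different noises.

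Let $\Lambda_j=|(T^{j-1})'(T\cc)|$. By items 1 and 3, $\Lambda_j/\Lambda_i\ge ce^{c(j-i)}$ for $i\le j$. For a small constant $r_1$, let $q(d)$ be the least $j\ge1$ with $\Lambda_jd^2\ge r_1$. For $d$ below a small constant $d_0$ we have $q(d)\asymp\log(1/d)$ and $\Lambda_{q(d)}\asymp d^{-2}$.

\begin{lemma}\label{bind}
If $r_1$ is small enough, the following hold.
\begin{itemize}
\item[a)] If $\sqrt\delta\le d\le d_0$ and a chain has $|x_0-\cc|\le d$, then $|x_j-T^j\cc|\le C\Lambda_jd^2$ and $|x_j-T^j\cc|<r_0$ for $1\le j\le q(d)$. In particular these $x_j$ lie outside $B(2r_0)$.
\item[b)] There is $K\ge1$ such that close chains satisfy $d(x_k')\le Kd(x_k)$ for all $k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $e_j=(x_j-T^j\cc)/(T^{j-1})'(T\cc)$. Then $e_1=Tx_0-T\cc+O(\delta)=O(d^2)$, and Taylor's formula gives
\[
|e_{j+1}-e_j|\le C\Lambda_je_j^2+C\delta/\Lambda_j .
\]
We have $\sum_{j<q(d)}\Lambda_j\le Cr_1d^{-2}$ and $\sum_j1/\Lambda_j<\infty$. For small $r_1$, induction gives $e_j=O(d^2)$ and
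\begin{equation}\label{ej}
e_j=Tx_0-T\cc+O(r_1d^2+\delta),\qquad 1\le j\le q(d),
\end{equation}
with constants independent of $r_1$. As $\Lambda_jd^2\le Cr_1$ in this range, a) follows.

For b) we may take $k=0$ and $d:=d(x_0')\ge d(x_0)$. If $d>d_0$ the claim is clear for small $\eps$. Otherwise we apply \eqref{ej} to both chains at $j=q(d)$ and obtain
\[
|Tx_0-Tx_0'|\le2\beps d^2/r_1+C(r_1d^2+\delta).
\]
Since $T\cc-Tx\asymp|x-\cc|^2$, this yields $d^2\le Cd(x_0)^2+C(\beps/r_1+r_1)d^2$. The last term is absorbed by taking first $r_1$ and then $\eps$ small.
\end{proof}

Fix a small $r<r_0/2$, and then $N$ such that $|(T^N)'|\ge4$ along orbits which avoid $B(r/2)$ during $N$ iterates. We divide a chain into consecutive \emph{steps} $[k,k']$, starting at time $0$, and give each step a \emph{factor} $\omega$.
\begin{itemize}
\item If $x_k\in B(r)$ the step is \emph{bound}. Then $k'=k+q(Kd(x_k))$ and $\omega=c_1/d(x_k)$, where $c_1$ is a small constant independent of $r$.
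\item Otherwise the step is \emph{free}. It ends at the next visit to $B(r)$ or at $k+N$, whichever comes first. Its factor is $2$ if $k'=k+N$, and $c_0/2$ if not.
\end{itemize}
A short free step is followed by a bound one. A bound step has length $O(\log(1/d(x_k)))$, and for small $r$ its factor exceeds $(1+4/c_0)\,d(x_k)^{-1/2}$. Hence there is $\lambda>1$ such that, for consecutive steps filling $[k,k'']$,
\begin{equation}\label{prod}
\prod\omega\ge c\lambda^{k''-k}.
\end{equation}

\begin{lemma}\label{step}
Let $[k,k']$ be a step of a chain $x$.
\begin{itemize}
\item[a)] Let $x'$ be close to $x$, with $x_k,x_k'$ on the same side of $\cc$, and put $u_j=|x_j-x_j'|$. Then $u_k\le u_{k'}/\omega+C\delta/d(x_k)$.
\item[b)] If $x_k\notin H$, then $|f_{k,k'}'(x_k)|\ge\omega$ and
$\displaystyle\sum_{k\le j<k'}\frac{|f_{k,j}'(x_k)|}{|x_j-\cc|}\le C|f_{k,k'}'(x_k)|$.
\end{itemize}
\end{lemma}
\begin{proof}
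For some $y_j$ between $x_j$ and $x_j'$,
\begin{equation}\label{mv}
u_{j+1}\ge|T'(y_j)|u_j-C\delta .
\end{equation}
A free step has length at most $N$ and avoids $B(r)$ before its end. For small $\eps$, the products of the $|T'(y_j)|$ and of the $|f_j'(x_j)|$ are therefore at least $\frac12|(T^{k'-k})'(x_k)|$. This is at least $\omega$, by the choice of $N$ or by item 2. Both claims follow for free steps.

Consider a bound step of length $q$, and let $d=d(x_k)$. By Lemma \ref{bind} b), part a) of that lemma applies to both chains with $Kd$ in place of $d$. The distances to the critical orbit have bounded sum, and $q\delta$ is small. So for $1\le i\le q$
\begin{equation}\label{der}
\prod_{k<j<k+i}|T'(y_j)|\asymp\Lambda_i,\qquad |f_{k+1,k+i}'(x_{k+1})|\asymp\Lambda_i ,
\end{equation}
with constants independent of $r$. By \eqref{mv}, $u_{k+1}\le Cd^2u_{k'}+C\delta$. As $x_k,x_k'$ lie on the same side of $\cc$, we also have $u_{k+1}\ge c\,u_k|x_k-\cc|-C\delta$. If $x_k\notin H$, then $|x_k-\cc|\ge d/2$ and $u_k\le Cd\,u_{k'}+C\delta/d$. If $x_k\in H$, then $u_k\le(K+1)d\le C\delta/d$. This proves a).

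Outside $H$ we have $|f_k'(x_k)|\asymp d$. So $|f_{k,k+i}'(x_k)|\asymp d\Lambda_i$, which is of order $1/d$ for $i=q$. Since $\sum_{i\le q}\Lambda_i\le C\Lambda_q$, b) follows.
\end{proof}

For $0<r'\le r$, call a chain $x_0,\dots,x_n$ in $I_0$ \emph{$r'$-regular} if it avoids $H$ before time $n$, and no $k<n$ has both $x_k\in B(r')$ and $k+q(Kd(x_k))>n$. By Lemma \ref{bind}, a chain which avoids $H$ before time $n$ and ends in $B(r)$ is $r$-regular.

\begin{lemma}\label{scale}
An $r'$-regular chain satisfies $|f_{j,n}'(x_j)|\ge c\lambda^{n-j}$ for all $j\le n$. Moreover $x_0$ is the centre of an interval $Y$ with $|Y|\asymp1/|f_{0,n}'(x_0)|$ on which every $f_{0,j}$, $j\le n$, is a diffeomorphism with distortion at most $2$, and $f_{0,n}(Y)\supset(x_n-\rho,x_n+\rho)$. The constants, including $\rho>0$, depend on $r'$.
\end{lemma}
\begin{proof}
An incomplete last step has bounded length and avoids $B(r')$ before time $n$, so it affects only the constants. Lemma \ref{step} b) and \eqref{prod} give the first claim for $j=0$. It holds for all $j$ because tails of regular chains are regular. Summing over the steps, we also get
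\[
\sum_{j<n}\frac{|f_{0,j}'(x_0)|}{|x_j-\cc|}\le C|f_{0,n}'(x_0)| .
\]
Let $Y$ have radius $2\rho/|f_{0,n}'(x_0)|$. Suppose $j<n$ and $f_{0,i}$ has distortion at most $2$ on $Y$ for all $i\le j$. Then $\sum_{i\le j}|f_{0,i}(Y)|/|x_i-\cc|\le C\rho$. Since $x_i\notin H$, for small $\rho$ we have $|f_i''/f_i'|\le C/|x_i-\cc|$ on $f_{0,i}(Y)$. So $f_{0,j+1}$ has distortion at most $e^{C\rho}\le2$, which closes the induction.
\end{proof}

\subsection{Recurrence to the critical point}

Put $M=\lceil2\log(1/\delta)/\log\lambda\rceil$, so that $\lambda^{-M}\le\delta^2$.

\begin{lemma}\label{rec}
There are $r_2\in(0,r)$ and $N_1$ such that, for every law of $X_0$:
\begin{itemize}
\item[a)] $\PP(X_n\in A)\le C|A|$ for Borel $A\subset B(r)$ and $n>2M$;
\item[b)] $\PP(X_n,X_{n'}\in B(t))\le CMt^2$ for $\sqrt\delta\le t\le r$ and $2M<n<n'\le n+2M$;
\item[c)] $\sum_{i=0}^{N_1}\PP(X_{n+i}\in A)\ge c|A|$ for Borel $A\subset B(r_2)$ and $n\ge4M$.
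\end{itemize}
\end{lemma}
\begin{proof}
We begin with a covering estimate. Fix $\eta_j,\dots,\eta_{n-1}$. Let $\Sigma\subset I_0$ be a set of diameter $O(t)$, consisting of points whose orbits, started at time $j$, avoid $H$ before time $n$ and end in $A\subset B(r)$. We claim that
\begin{equation}\label{cover}
|f_{j,n}'|\ge c/t\ \text{ on }\Sigma\quad\Longrightarrow\quad|\Sigma|\le Ct|A| .
\end{equation}
Indeed, Lemma \ref{scale} surrounds each point of $\Sigma$ by an interval $Y$ with $|Y|\le Ct$ and $|\Sigma\cap Y|\le C|A||Y|$. A subfamily with bounded overlap still covers $\Sigma$, and its total length is $O(t)$.

Given $X_{j-1}$, the point $X_j$ has density at most $C/\delta$ on an interval of length $O(\delta)$, and it is independent of the later noise. Taking $j=n-M$ and $t=\delta$ in \eqref{cover}, we get for $n>M$
\[
\PP(X_n\in A,\ \text{no visit to $H$ during }[n-M,n))\le C|A| .
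\]
Suppose instead that $X_n\in A$ and the last visit to $H$ before $n$ is at time $i$. A bound step starting at $i$ ends before $n$, so \eqref{der} and Lemma \ref{scale} give $|f_{i+1,n}'(X_{i+1})|\ge c/\delta$. By \eqref{cover} with $j=i+1$,
\begin{equation}\label{last}
\PP(X_n\in A,\ \text{last visit to $H$ before $n$ at time }i)\le C|A|\,\PP(X_i\in H).
\end{equation}
Thus $\PP(X_n\in A)\le C|A|\big(1+\sum_{i=n-M}^{n-1}\PP(X_i\in H)\big)$ for $n>M$. With $A=H$ this gives $\PP(X_n\in H)\le CM\sqrt\delta$. Substituting this back proves a).

For b), the paths which visit $H$ during $[n,n')$ contribute at most $CMt\sqrt\delta$, by \eqref{last} and a). On the other paths a bound step starts at $n$ and ends before $n'$, so $|f_{n,n'}'(X_n)|\ge c/t$. They contribute at most $Ct^2$, by \eqref{cover} and a).

For c), put $j=n-M$. By a), the probability that $X_j,\dots,X_n$ is not $r'$-regular is at most $CM\sqrt\delta+C\sum_{i\ge1}\min(r',e^{-ci})$. We can thus fix $r'$ so that the event
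\[
G=\{|\eta_{j-1}|\le1/2\text{ and }X_j,\dots,X_n\text{ is $r'$-regular}\}
\]
has probability at least $c$. Let $\rho$ be given by Lemma \ref{scale}, and choose a finite $\rho/2$-dense set of preimages of $\cc$ in $\operatorname{int}I$. The corresponding iterates of $T$ are local diffeomorphisms at these points, as $\cc$ is not periodic. Hence there are $r_2,N_1$ such that, for small $\delta$, each interval of length $2\rho$ in $I$ is mapped over $B(r_2)$ by some $f_{n,n+i}$ with $i\le N_1$. These maps are uniformly Lipschitz.

Condition on $X_{j-1}$ and on $\eta_j,\eta_{j+1},\dots$, and let $\Sigma$ be the set of values of $X_j$ for which $G$ holds. The interval $Y$ of a point of $\Sigma$ has length $O(\delta^2)$, so it lies in $F(X_{j-1})$. A proportion at least $c|A|$ of $Y$ visits $A$ during $[n,n+N_1]$. By Vitali's lemma there are disjoint such intervals of total length at least $|\Sigma|/5$. The conditional density of $X_j$ is $\asymp1/\delta$ on $F(X_{j-1})$, so the sum in c) is at least $c|A|\,\PP(G)$.
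\end{proof}

\subsection{The lower bound}

We set $R=\eps/\delta$ and $\kappa=(\log R)/R$.

\begin{theorem}\label{lower}
Under {\bf Assumptions N, NR}, there is $\eps_0>0$ such that for $2\delta\le\eps\le\eps_0$
\[
\mathcal F_n\le C(n+1)\,\kappa\,R^{C/|\log\eps|}.
\]
\end{theorem}
\begin{proof}
We estimate $v$. Let $m=\lceil\log R/\log\lambda\rceil$. Attach to each point of $V_0$ a shadowing chain, and record on which side of $\cc$ the chain lies at the times $k<m$. The side is that of $X_k$ unless $|X_k-\cc|\le\beps$. By Lemma \ref{bind} a) with $d=\beps+\sqrt\delta$, such times are at least $c|\log\eps|$ apart. So there are at most $2R^{C/|\log\eps|}$ different records.

Take two chains $x,x'$ with the same record. They are close. Apply Lemma \ref{step} a) to all the steps of $x$ which start before time $m$. With \eqref{prod} and Lemma \ref{bind} b), this gives
\[
|x_0-x_0'|\le C\lambda^{-m}\eps+C\sum_{k<m}\frac{\delta\lambda^{-k}}{d(X_k)} .
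\]
Also $|x_0-x_0'|\le2\beps$ and $\lambda^{-m}\eps\le\delta$. Therefore
\[
|V_0|\le CR^{C/|\log\eps|}\Big(\delta+\sum_{k\ge0}\min\Big\{\eps,\frac{\delta\lambda^{-k}}{|X_k-\cc|}\Big\}\Big).
\]
By Lemma \ref{rec} a), the stationary density is bounded on $B(r)$ uniformly in $\delta$. The $k$-th term of the sum thus has expectation at most $C\delta\lambda^{-k}(\log R+k)$. Hence $v\le C\delta(\log R)R^{C/|\log\eps|}$, and Theorem \ref{general} concludes the proof.
\end{proof}

\begin{remark}
Suppose $\eps\le\delta^\gamma$ for a fixed $\gamma>0$, so that $R^{C/|\log\eps|}$ is bounded. For $n\ll R/\log R$, the estimate $\Theta\le C\lambda^n$ of \cite[Definition 2.1]{LMTV} then fails with high probability, even with constants depending on the observations. The contraction event in the proof of \cite[Proposition 2.7]{LMTV} implies $\Delta_1<\infty$, so its probability is $O(\kappa)$.
\end{remark}

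\begin{remark}
Theorem \ref{general}, Corollary \ref{CE} and Theorem \ref{lower} use only that $\varphi,\psi$ are bounded, positive on $(-1,1)$ and zero elsewhere. They therefore also cover smooth bump densities.
\end{remark}

\section{Sharpness: filtering via coupling}\label{sec:sharp}

We now show that a large multiple of $R/\log R$ observations is enough.\\

{\bf Assumption P.} The density $\psi$ is Lipschitz on $(-1,1)$, and $\delta^{1-\gamma}\le\eps\le\delta^\gamma$ for a fixed $\gamma\in(0,1/2]$.\\

Constants may now depend on $\gamma$, and $o(1)$ refers to $\delta\to0$. Note that $\log R\asymp M$. We shall choose small constants $\theta_0,\theta_2,\theta_1,\theta$ in this order. No constant will depend on the parameter $\zeta\in(0,1]$ introduced below.

\subsection{Definition of the coupling}

Fix $Z$ and a compatible prior $\nu$. We couple the conditioned signal $X$ with the Markov chain $X'$ which has the same kernels \eqref{Q} and initial law $\beta_0\nu/\nu(\beta_0)$. Coupling conditioned chains is the method of \cite{DMR}. We combine it with the classical idea that paths which cross on a line can exchange their futures \cite{KM}.

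Given $Z$, let $X_0,X_0'$ be independent. Suppose $X_k\ne X_k'$, and put
\[
O_k=F(X_k)\cap F(X_k'),\qquad \alpha_k=Q_k(X_k,O_k)\,Q_k(X_k',O_k).
\]
The two paths \emph{meet at step $k$} if $X_{k+1},X_{k+1}'\in O_k$. If $\alpha_k=0$ they move independently. Otherwise let $\hat m$ be $m_k$ conditioned on $O_k$. By Assumption N,
\[
Q_k(X_k,\cdot)\otimes Q_k(X_k',\cdot)\ge c\,\alpha_k\,\hat m\otimes\hat m .
\]
In the product law, replace the part $c\,\alpha_k\,\hat m\otimes\hat m$ by the measure $c\,\alpha_k\hat m$ placed on the diagonal, and draw $(X_{k+1},X_{k+1}')$ from the result. The marginals are unchanged. The paths meet with probability $\alpha_k$ and coalesce with probability $c\,\alpha_k$. After the coalescence time $\tau$ they move together, so
\begin{equation}\label{coup}
\sup_A|\Pi_n^\nu(A)-\Pi_n(A)|\le\PP(\tau>n\mid Z).
\end{equation}
Let $\cG_k$ be generated by $Z$ and by both paths up to time $k$. Given $\cG_k$, the future of $X$ has its usual law given $Z$ and $X_k$.

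\subsection{Cuts}

Put $d_*=\delta^{\gamma/8}$. Let $U_k$ and $U_k^*$ be the intervals centred at $T(X_k)$ with radii $\frac12\delta\min\sigma$ and $2\delta\max\sigma$.

\begin{definition}
A time $k<n$ is a \emph{cut on the side $t\in\{-1,1\}$} if
\[
d_*\le|X_k-\cc|<r_2,\qquad 1+t\xi_k\le\frac{\theta_0}{R|X_k-\cc|},\qquad X_{k+1}\in U_k .
\]
The cut is \emph{effective} if $m_k(U_k)\ge\zeta\,m_k(U_k^*)$.
\end{definition}

\begin{lemma}\label{cut}
If $k$ is an effective cut on the side $t$ and $\sgn(X_k'-X_k)=t$, then $\alpha_k\ge c\zeta^2$. The expected number of ineffective cuts is at most $C\zeta n\kappa$.
\end{lemma}
\begin{proof}
Since $t(X_k'-Z_k)\le\eps s(X_k')$, we have
\[
(1-\eps\Lip s)|X_k'-X_k|\le\eps s(X_k)(1+t\xi_k)\le C\theta_0\delta/|X_k-\cc| .
\]
As $d_*\ge\sqrt\delta$, it follows that $|TX_k'-TX_k|\le C\theta_0\delta\le\frac12\delta\min\sigma$ for small $\theta_0$. So $F(X_k)$ and $F(X_k')$ both contain $U_k$ and lie in $U_k^*$. Both factors of $\alpha_k$ are then at least $c\,m_k(U_k)/m_k(U_k^*)\ge c\zeta$.

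Given the signal and the observations up to time $k$, the vector $(X_{k+1},Z_{k+1},\dots,Z_n)$ has law $p(X_k,y)\,m_k(dy)\,dz$, where $dz=dz_{k+1}\cdots dz_n$. The conditional probability that $X_{k+1}\in U_k$ and $m_k(U_k)<\zeta m_k(U_k^*)$ is thus at most
\[
\frac C\delta\,\zeta\int m_k(U_k^*)\,dz\le\frac C\delta\,\zeta\,|U_k^*|\le C\zeta .
\]
By Lemma \ref{rec} a) and stationarity, the first two conditions of a cut have probability at most $CR^{-1}\log(1/d_*)\le C\kappa$.
\end{proof}

A cut helps only if $X'$ lies on the correct side of $X$, so we must keep track of the side. Let
\[
b=\lfloor\theta/\max(\eps,\kappa)\rfloor ,
\]
so that $b\ge\delta^{-\gamma/2}$ and $b\kappa\le1$. The \emph{trials} are the time intervals $[a,a+b)$ with $a=b,3b,5b,\dots$ and $a+b\le n$. For a trial and a sign $t$, put
\[
t_j=t\prod_{a\le i<j}\sgn T'(X_i).
\]
Let $E_t$ be the event that some time $l$ of the trial is an effective cut on the side $t_l$, and that
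\begin{equation}\label{safe}
|X_j-\cc|\ge2\beps\quad\text{or}\quad t_j(X_j-\cc)\ge\theta_1\eps/2,\qquad\text{for each }j\in[a,l).
\end{equation}

\begin{lemma}\label{side}
On the event $\{\sgn(X_a'-X_a)=t\}$ we have
\[
\PP(a<\tau\le a+b\mid\cG_a)\ge c\zeta^2\,\PP(E_t\mid\cG_a).
\]
\end{lemma}
\begin{proof}
Suppose that $\sgn(X_j'-X_j)=t_j$ and that \eqref{safe} holds at $j$. Since $|X_j'-X_j|\le\beps$, the segment between the two points lies at distance at least $c\eps$ from $\cc$. There $|T'|\ge c\eps>\delta|\sigma'|$, so $T-\delta\sigma$ and $T+\delta\sigma$ are monotone in the same direction as $T$. Both endpoints of $F(X_j')$ are therefore displaced from those of $F(X_j)$ in the direction $t_{j+1}$. If $t_{j+1}(X_{j+1}'-X_{j+1})\le0$, this forces both new points into $O_j$. So either the paths meet at step $j$, or $\sgn(X_{j+1}'-X_{j+1})=t_{j+1}$.

Consequently, on $E_t$, either there is a first meeting at a step in $[a,l)$, or $\tau>l$ and $\alpha_l\ge c\zeta^2$ by Lemma \ref{cut}. Hence
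\[
1_{E_t}\le\sum_{a\le j<a+b}1_{\{\tau>j\}}\big(1_{\{\text{meeting at step }j\}}+C\zeta^{-2}\alpha_j\big).
\]
On $\{\tau>j\}$, the conditional expectation of the bracket given $\cG_j$ is at most $C\zeta^{-2}\alpha_j\le C\zeta^{-2}\PP(\tau=j+1\mid\cG_j)$. The claim follows by summation.
\end{proof}

\subsection{Successful trials}

If $\eps\le\kappa$, the signal can wait for a cut on each side without coming within $O(\eps)$ of $\cc$. If $\eps>\kappa$ it typically passes that close first, and the side can be lost. We then use the fact that the observations leave open on which side of $\cc$ it passed.

\begin{lemma}\label{trial}
For each trial there is an event $G$, determined by $X_a,\dots,X_{a+b}$ and $Z_a,\dots,Z_{a+b-1}$, with the following properties.
\begin{itemize}
\item[a)] Given the signal and the observations up to time $a-b$, the probability of $G$ is at least $cb\kappa$.
\item[b)] Let $G'$ be the event that $G$ holds and all cuts of the trial are effective. Then $\PP(E_t\mid\cG_a)\ge c\,\PP(G'\mid\cG_a)$ for both signs $t$.
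\end{itemize}
\end{lemma}
\begin{proof}
In the proofs of a), all probabilities are conditional on the past up to time $a-b$. Lemma \ref{rec} applies by the Markov property.

\emph{Supply of cuts.} Let $w_k=1/|X_k-\cc|$ if $d_*\le|X_k-\cc|<r_2$ and $X_{k+1}\in U_k$, and let $w_k=0$ otherwise. Put $h_k=w_k+\dots+w_{k+N_1}$. Lemma \ref{rec} c) gives
\[
\EE(h_k\mid X_0,\dots,X_{k-4M})\ge c\log(r_2/d_*)\ge cM .
\]
The differences between the $h_k$ and these conditional expectations are $O(1/d_*)$, and they are uncorrelated when their indices are more than $5M$ apart. A sum of at most $b$ of them has variance $O(bM/d_*^2)=o(b^2)$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{supply}
\sum_{a+b/2\le k<a+b}w_k\ge cbM .
\end{equation}
Condition on a signal satisfying \eqref{supply}, and prescribe a side for each time. The events that $k$ is a cut on the prescribed side are independent, with probabilities $\asymp w_k/R=o(1)$. Over the second half of the trial these probabilities add up to at least $cb\kappa$. So such a cut occurs there with probability at least $cb\kappa$. By splitting the times into two groups, cuts for each of two prescriptions both occur with probability at least $c(b\kappa)^2$.

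\emph{The case $\eps\le\kappa$.} Let $G$ be the event that $X$ avoids $B(3\beps)$ during the trial and that, for each sign $t$, some time $l$ of the trial is a cut on the side $t_l$. Then $G'\subset E_1\cap E_{-1}$, which gives b). By Lemma \ref{rec} a), the signal avoids $B(3\beps)$ with probability at least $1-C\theta\ge1/2$. Since $b\kappa\ge\theta/2$ in this case, a) follows.

\emph{The case $\eps>\kappa$.} Here $\sqrt\delta=o(\eps)$. Let $G$ be the event that:
\begin{itemize}
\item[(i)] exactly one time $k$ of the trial has $X_k\in B(3\beps)$, and it satisfies
\[
a+4M<k<a+b/2,\qquad\theta_1\eps\le|X_k-\cc|\le2\theta_1\eps,\qquad|\eta_a|,|\eta_k|\le1/2;
\]
\item[(ii)] $|\xi_j|\le1-\theta_2\lambda^{j-k}$ for $a<j\le k$;
\item[(iii)] some $l\in[a+b/2,a+b)$ is a cut on the side $-\prod_{k<i<l}\sgn T'(X_i)$.
\end{itemize}
By Lemma \ref{rec} c), started at time $a+1$, the expected number of times $k$ satisfying the display in (i) is at least $c\theta_1b\eps\ge c\theta_1\theta$. By Lemma \ref{rec} a) and b), the expected number of pairs of distinct visits to $B(3\beps)$ during the trial is at most
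\[
C(b^2\eps^2+bM^2\eps^2)\le C\theta^2+o(1).
\]
In these two estimates $c$ and $C$ do not depend on $\theta,\theta_1$. For $\theta$ small compared with $\theta_1$, (i) and \eqref{supply} thus hold together with probability bounded below. Given such a signal, (ii) and (iii) are independent, with probabilities at least $1-C\theta_2\ge1/2$ and $cb\kappa$. This proves a).

For b), fix $Z$ and $X_a$. Split $G'$ into $G'_1$ and $G'_{-1}$ according to the sign $t$ for which $t_k=\sgn(X_k-\cc)$. As $\cc$ is a maximum, this choice gives $t_{k+1}=-1$. So the side in (iii) is $t_l$, and $G'_t\subset E_t$. It remains to prove
\begin{equation}\label{mirror}
\PP(E_{-t}\mid\cG_a)\ge c\,\PP(G'_t\mid\cG_a).
\end{equation}

To a path $X\in G'_t$ we associate a mirror path $\hat X$, equal to $X$ outside $(a,k]$. Let $\hat X_k$ be the other preimage of $T(X_k)$. The map $X_k\mapsto\hat X_k$ has derivative $-1+o(1)$ on $B(3\beps)$. The chain $X_{a+1},\dots,X_k$ is $r$-regular, so by Lemma \ref{scale} we can pull $\hat X_k$ back along it, using the same maps $f_{a+1},\dots,f_{k-1}$. This defines $\hat X_j$ for $a<j\le k$, with
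\begin{equation}\label{disp}
|\hat X_j-X_j|\le C\theta_1\eps\lambda^{j-k}.
\end{equation}
At $j=a+1$ the displacement is $O(\delta^2)$, so $\hat X_{a+1}$ is interior to $F(X_a)$ because $|\eta_a|\le1/2$. Likewise $X_{k+1}$ is interior to $F(\hat X_k)$ because $|\eta_k|\le1/2$.

By \eqref{disp}, the number $(Z_j-\hat X_j)/(\eps s(\hat X_j))$ differs from $\xi_j$ by at most $C\theta_1\lambda^{j-k}$. For $\theta_1$ small compared with $\theta_2$, it lies in $(-1,1)$ by (ii). Since $\psi$ and $s$ are Lipschitz and bounded below,
\begin{equation}\label{lik}
\prod_{a<j\le k}\frac{g(Z_j,\hat X_j)}{g(Z_j,X_j)}\ge\prod_{i\ge0}(1-C\theta_1\lambda^{-i})\ge c .
\end{equation}
For $a\le j<k$, the point $\hat X_j$ lies outside $B(2\beps)$ and on the same side of $\cc$ as $X_j$. The point $\hat X_k$ lies on the opposite side, inside $B(2\beps)$ and outside $B(\theta_1\eps/2)$. So the sign $-t$, transported along $\hat X$, satisfies \eqref{safe} and equals $-1$ at time $k+1$. Whether $l$ is an effective cut depends only on $Z,X_l,X_{l+1}$, which are unchanged. Hence $\hat X\in E_{-t}$.

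For fixed $k$, use the coordinates $(X_{a+1},\eta_{a+1},\dots,\eta_{k-1},X_{k+1},\dots,X_n)$. The conditional density of the path is proportional to
\[
p(X_a,X_{a+1})\prod_{a<j<k}\varphi(\eta_j)\prod_{k\le j<n}p(X_j,X_{j+1})\prod_{a<j\le n}g(Z_j,X_j).
\]
The mirror map changes only the first coordinate. It multiplies this density by at least $c$, by \eqref{lik} and because only two factors $p$ change. Its Jacobian is at least $1/3$ in modulus, by the bound on distortion. It is injective, since $\hat X_k$ determines $X_k$, and $X_{a+1},\hat X_{a+1}$ lie in a common interval on which $f_{a+1,k}$ is a diffeomorphism. Finally, different $k$ give disjoint images, because $k$ is the only time of the trial at which $\hat X$ lies in $B(2\beps)$. A change of variables and a sum over $k$ prove \eqref{mirror}.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{sharp}
Under {\bf Assumptions N, NR, P}, for all small $\delta$ and all $n\ge1$,
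\[
1-Cn\kappa\le\EE\,\cD_n\le C(n\kappa)^{-1/3},\qquad\PP(\Delta_n<\infty)\le Cn\kappa,
\]
where $\kappa=(\log R)/R$ and $R=\eps/\delta$. In particular the forgetting time is $\asymp R/\log R$.
\end{theorem}
\begin{proof}
Since $\log R\le|\log\eps|/\gamma$, Theorem \ref{lower} gives everything except the upper bound on $\EE\,\cD_n$. For that bound we may assume $n\kappa\ge2$, so that $n\ge2b$.

Let $\mathcal N$ be the number of trials in which $G'$ holds. Fix $Z$ and a compatible prior. By Lemmas \ref{side} and \ref{trial} b), summing over the trials,
\[
1\ge\sum_a\PP(a<\tau\le a+b\mid Z)\ge c\zeta^2\sum_a\PP(G',\,\tau>a\mid Z)
\ge c\zeta^2\,\EE(\mathcal N1_{\{\tau>n\}}\mid Z).
\]
Thus $\PP(\tau>n\mid Z)\le\PP(\mathcal N<u\mid Z)+C/(\zeta^2u)$ for every $u>0$. The right side does not depend on the prior, so \eqref{coup} gives
\[
\EE\,\cD_n\le\PP(\mathcal N<u)+\frac C{\zeta^2u}.
\]
By Lemma \ref{trial} a), the number of trials in which $G$ holds stochastically dominates a binomial variable with mean at least $c_2n\kappa$, for some constant $c_2>0$. Take $u=c_2n\kappa/4$. By Chebyshev's inequality, this number is below $2u$ with probability at most $C/(n\kappa)$. By Lemma \ref{cut} and Markov's inequality, there are more than $u$ ineffective cuts with probability at most $C\zeta$. Outside these two events $\mathcal N\ge u$. Therefore
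\[
\EE\,\cD_n\le C\zeta+\frac C{\zeta^2n\kappa},
\]
and we choose $\zeta=(n\kappa)^{-1/3}$.
\end{proof}

\begin{remark}
The theorem identifies the time scale, and we do not claim that the exponent $1/3$ is optimal. When $\eps$ is small and fixed and $\delta\to0$, Assumption P fails. In that regime we prove only the lower bound, which is $c\,\delta^{-1+C/|\log\eps|}/\log(1/\delta)$ with $c$ depending on $\eps$.
\end{remark}

\appendix
\section{An application to the logistic family}

Let $T(x)=\mu x(1-x)$ with $3<\mu<4$. For small $u>0$ it maps $I=[u,1-u]$ into its interior. Any $C^2$ function $\sigma>0$ and any Lipschitz function $s>0$ may be used as modulations.

Suppose that $T$ satisfies the Collet--Eckmann condition, that is, $|(T^n)'(T\cc)|$ grows exponentially. For S-unimodal maps this implies that the maximal length of an interval of monotonicity of $T^n$ decays exponentially \cite{NS}, see also \cite{NvS}. So Assumption ES holds. By \cite{AM}, almost every parameter without an attracting cycle is Collet--Eckmann. Corollary \ref{CE} therefore applies to almost every such parameter.

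Suppose next that $\cc$ is not recurrent and all periodic orbits are repelling, as happens when the critical orbit falls on a repelling cycle. These are the maps of Misiurewicz \cite{Mis}. We check Assumption NR using three classical results, for which we refer to \cite{dMvS}. Item 1 holds with some $r_0<1/6$. Item 3 is Ma\~n\'e's theorem on expansion away from the critical point. Item 4 follows from Guckenheimer's theorem that $T$ has no wandering interval.

For item 2, let $T^nx\in B(r_0)$, and consider the maximal interval of monotonicity of $T^n$ in $[0,1]$ which contains $x$. The endpoints of its image belong to $\{0\}\cup\{T^k\cc:k\ge1\}$, so the image contains $B(3r_0)$. By the Koebe principle for maps with negative Schwarzian derivative, this branch has uniformly bounded distortion on the preimage of $B(r_0)$. That preimage has length at most $1$, so $|(T^n)'(x)|\ge c_0$. Theorems \ref{lower} and \ref{sharp} thus apply to all these maps.

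\end{document}
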